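# Worst-Case Completion of Low-Order ANOVA Tensors Observed on Every Slice

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks whether a $d$-way tensor dominated by its ANOVA terms of order at most $s$ can be completed with finite worst-case error as soon as none of its $b$-dimensional slices is entirely unobserved. We locate the threshold up to an absolute constant. The answer is yes when $d\ge(2s^2+1)b$, and it is no, for large enough mode sizes, when $d\le s^2b/9$. Thus, whereas orthogonal arrays of strength $2s$ identify all interactions up to order $s$, the same guarantee for covering arrays takes strength $d-\Theta(d/s^2)$. The counterexamples are built from tournaments and, with a worse constant, their mode sizes can be made to depend on $s$ alone. Above the threshold, the error for the least favorable observation set grows with the mode size $n$ like $n^{\Theta(s^2b)}$.

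## 1 Introduction

We are concerned with a tensor $X\in\mathbb R^{n_1\times\cdots\times n_d}$ whose entries are known on a set $\mathcal O$ of multi-indices, and which lies within distance $\varepsilon$ of the space $V_s$ spanned by the ANOVA terms of order at most $s$. Foucart and Shao (2026) showed how to compute completions of $X$ with minimal worst-case error. This error is finite exactly when
$$
\text{no nonzero } v\in V_s \text{ vanishes on } \mathcal O. \tag{1}
$$
Their Proposition 3 verifies (1) for sets containing a Hamming ball of radius $s$.

When $\mathcal O$ is imposed rather than designed, a first sanity check is that no fiber of the tensor is entirely missing. More generally, call *$b$-slice* a subgrid obtained by fixing $d-b$ indices, and call $\mathcal O$ *$b$-covering* if it meets every $b$-slice. In design theory, such a set is a covering array of strength $d-b$ (Colbourn, 2004). Our question, which we have not found in the literature, is the following.

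> For which $d$, $s$, and $b$ does every $b$-covering set satisfy (1)?

Counting parameters does not help. With mode sizes $n$, a set meeting every fiber has at least $n^{d-1}$ elements, against a dimension of order $n^s$. Familiar examples suggest a threshold linear in $s$: the condition $d>2s$ suffices for Latin hypercubes, and it is the exact condition for fibers of binary tensors.

We show that the true threshold is quadratic, namely $d\asymp s^2b$. The positive half adapts a known argument about Boolean functions. The main contribution is the negative half, which is the construction of nonzero tensors of order $O(\sqrt{d/b})$ with an exact zero on every $b$-slice. The construction also gives the growth of the worst-case error above the threshold. As a by-product, it shows that an inequality of Kothari et al. (2026), which they proved to be optimal up to a logarithmic factor, is optimal up to a constant.

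The article proceeds as follows. Section 2 fixes the notation, reviews earlier work, and states the threshold. Section 3 proves it and estimates the worst-case error for arbitrary mode sizes. Section 4 reduces the mode sizes of the counterexamples and identifies a second threshold for fibers, at $d\asymp ns$.

## 2 Covering Observation Sets

Throughout, $s\ge1$, $1\le b\le d$, and $n_j\ge2$. Tensors are viewed as functions of $x\in\Omega=[1:n_1]\times\cdots\times[1:n_d]$, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Orders and worst-case errors

The space $V_s$ is the span of the functions depending on at most $s$ of the indices $x_1,\dots,x_d$. We say that its elements have *order at most $s$*. The order of a product is at most the sum of the orders of its factors.

We build examples on grids $A^d$, where $A$ is a finite alphabet. If all $n_j\ge|A|$, composition with surjections $[1:n_j]\to A$ transfers them to $\Omega$ without raising the order. A nonzero $v\in V_s$ with a zero on every $b$-slice provides a $b$-covering set violating (1), namely its zero set.

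Condition (1) is quantified by
$$
\mu(\mathcal O):=\sup_{v\in V_s\setminus\{0\}}\frac{\|v\|}{\|v_{|\mathcal O}\|}\in[1,\infty].
$$
For $\mathcal O\ne\Omega$ and accurate observations, the minimal global worst-case error equals $\mu(\mathcal O)\,\varepsilon$ (Binev et al., 2017). We write $\mu^\star$ for the maximum of $\mu(\mathcal O)$ over all $b$-covering sets.

### 2.2 Summary of known results

**Balanced or dense observations.** If $\mathcal O$ is an orthogonal array of strength $2s$ (Rao, 1947), then $v^2$ has the same mean on $\mathcal O$ as on $\Omega$ for each $v\in V_s$. Hence $\mu(\mathcal O)^2=|\Omega|/|\mathcal O|$. With mode sizes $n$, Condition (1) also holds whenever fewer than $n^{d-s}$ entries are missing (Amireddy et al., 2023, Claim 2.7). Covering sets need be neither balanced nor dense.

**Block sensitivity.** Building on Nisan and Szegedy (1994), Kothari et al. (2026, Lemma 2) proved that every nonconstant Boolean function satisfies
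$$
\min_x {\rm bs}_x(f)\le 2\deg_\pm(f)^2. \tag{2}
$$
Here ${\rm bs}_x(f)$ is the largest number of disjoint sets of bits, each of which changes $f(x)$ when flipped, and $\deg_\pm(f)$ is the least degree of a polynomial that is negative exactly on $f^{-1}(1)$. Their argument yields Proposition 2 below. Their example ${\rm OR}\circ{\rm AND}$ attains (2) up to a logarithmic factor, by a sum of polynomial approximations to AND. Its sensitive sets vary with the input, however. We need every prescribed set of $b$ indices to work at every point, and to produce an exact zero.

### 2.3 The threshold

The main result is stated here and proved in the next section.

**Theorem 1.**

(i) If $d\ge(2s^2+1)b$, then every $b$-covering set satisfies (1), whatever the mode sizes.

(ii) If $d\le s^2b/9$ and all mode sizes are large enough, then some $b$-covering set violates (1).

Consequently, the least strength $t$ at which all covering arrays with $d$ factors satisfy (1), whatever their numbers of levels, obeys
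$$
\left\lfloor\frac{d}{2s^2+1}\right\rfloor\le d-t<\frac{9d}{s^2}.
$$

## 3 Completion with Arbitrary Mode Sizes

### 3.1 An entrywise guarantee

Part (i) of Theorem 1 is contained in the following estimate.

**Proposition 2.** If $\mathcal O$ is $b$-covering and $p=\lfloor d/b\rfloor$, then every $v\in V_s$ satisfies
$$
\max_{\mathcal O}|v|\ge\Big(1-\frac{2s^2}{p}\Big)\max_\Omega|v|.
$$

*Proof.* We may assume that $\max|v|=v(x)=1$ for some $x$. Take disjoint sets $B_1,\dots,B_p\subseteq[1:d]$ of size $b$. For each $l$, pick $y^l\in\mathcal O$ agreeing with $x$ outside $B_l$.

Independently for each $l$, overwrite $x$ on $B_l$ by $y^l$ with probability $t$, and let $P(t)$ be the expected value of $v$ at the resulting point. A function of $s$ indices involves at most $s$ of these choices, so $P$ is a polynomial of degree at most $s$. Since $|P|\le1$ on $[0,1]$, Markov's inequality gives $|P'(0)|\le2s^2$. As $P'(0)=\sum_l(v(y^l)-1)$, some $v(y^l)$ is at least $1-2s^2/p$. ∎

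### 3.2 Tensors built from tournaments

We regard the modes as players. Player $j$ holds bits $z_{ji}$, one for each player $i$. For $i<j$, player $i$ beats player $j$ if $z_{ij}=z_{ji}$, and loses otherwise. Thus any player can dictate the outcome of all its matches, whatever the others hold. Tournaments in which a newcomer can beat everyone present go back to Erdős (1963), and they underlie the time-stamps of Israeli and Li (1993).

Let $\ell_j$ be the number of matches lost by player $j$. It is a sum of terms each depending on $j$ and on one other player. Hence, for a polynomial $q$,
$$
q(\ell_j)\times(\text{any function of player } j)\quad\text{has order at most } \deg q+1. \tag{3}
$$
The construction exploits the fact that anyone can achieve $\ell_j=0$, while only a few players can have few losses at the same time. We take for $q$ the classical Jackson kernel.

**Lemma 3.** Let $k,M\ge1$ be integers and $H=k/M^2$. There is a polynomial $q$ of degree at most $2M-2$ such that $M^4k^{2M-2}q$ has integer coefficients, $q(0)=1$, and
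$$
\max\Big\{0,\,1-\frac{2u}{3H}\Big\}\le q(u)\le\min\Big\{1,\frac{H^2}{u^2}\Big\},\qquad 0<u\le k.
$$

*Proof.* Write $u=k\sin^2\phi$. With $T_l$ denoting the Chebyshev polynomials, set
$$
K(u):=\Big(\frac{\sin M\phi}{M\sin\phi}\Big)^2=\frac1{M^2}\sum_{a,a'=1}^M\cos\big(2(a-a')\phi\big)=\frac1{M^2}\sum_{a,a'=1}^M T_{|a-a'|}\Big(1-\frac{2u}k\Big).
$$
Then $0\le K(u)\le\min\{1,H/u\}$. Moreover, $\cos 2l\phi\ge1-2l^2\sin^2\phi$ for integers $l$, and the mean of $(a-a')^2$ is $(M^2-1)/6$. Therefore $K(u)\ge1-u/(3H)$. Since $K^2\ge2K-1$, the polynomial $q=K^2$ has the required properties. ∎

**Lemma 4.** Let $b\le k\le s^2b/9$, and let $q$ be given by Lemma 3 with $M=\lceil s/2\rceil$, so that $\deg q\le s-1$. In a tournament with at most $k$ players, suppose that a set $B$ of $b$ players is linearly ranked by its own matches and beats all other players. Then
$$
\sum_{j\in B}q(\ell_j)>\sum_{j\notin B}q(\ell_j).
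$$

*Proof.* We have $H\le4k/s^2\le4b/9$. The players of $B$ lose $0,1,\dots,b-1$ matches, so
$$
\sum_{j\in B}q(\ell_j)\ge\int_0^b\max\Big\{0,1-\frac{2u}{3H}\Big\}\,du=\frac{3H}4.
$$

Let $\lambda_1\le\lambda_2\le\cdots$ be the losses of the other players, and put $t_i=b+i-1$. The first $r$ of these players lose $rb$ matches against $B$ and $\binom r2$ among themselves. Hence $\sum_{i\le r}(t_i-\lambda_i)\le0$ for all $r$. By convexity and then summation by parts,
$$
\sum_i\big(\lambda_i^{-2}-t_i^{-2}\big)\le\sum_i2\lambda_i^{-3}(t_i-\lambda_i)\le0.
$$
Finally, $b\sum_{r\ge b}r^{-2}$ equals $\pi^2/6$ for $b=1$ and is at most $1+1/b\le3/2$ otherwise. It follows that
$$
\sum_{j\notin B}q(\ell_j)\le\frac{\pi^2}{6}\cdot\frac{H^2}{b}\le\frac{2\pi^2}{27}H<\frac{3H}4. \qquad ∎
$$

We now turn this inequality into exact zeros. For later use, players are allowed to stay idle.

**Proposition 5.** Let $b\le k\le\min\{d,s^2b/9\}$. There exist a finite alphabet $A$, a letter $\circ\in A$, and a function $v$ on $A^d$ of order at most $s$ such that:

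- $v(\circ,\dots,\circ)=1$;
- $v$ has a zero on every $b$-slice in which at most $k-b$ of the fixed letters differ from $\circ$.

*Proof.* Take $q$ as in Lemma 4. Let $D$ be a positive integer such that $Dq$ has integer coefficients, and let $G=dD+2$. A letter is either $\circ$ or a triple
$$
(z,g,h)\in\{0,1\}^d\times[-G:G]\times[0:D].
$$
Players holding a triple are called active, and only matches between active players are counted. Define the integer-valued function
$$
v=1+\sum_{j\text{ active}}\big(Dq(\ell_j)\,g_j+h_j\big).
$$
By (3), its order is at most $s$.

Consider a slice as in the statement, with free set $B$. Activate the players of $B$, set their $h_j$ to zero, and choose their bits so that Lemma 4 applies. Then
$$
D\sum_{j\in B}q(\ell_j)-D\sum_{j\notin B,\ j\text{ active}}q(\ell_j)\ge1,
$$
because the left-hand side is a positive integer. All the $q(\ell_j)$ lie in $[0,1]$.

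If $g_j=-G$ throughout $B$, we obtain $v\le1-G+dD<0$. If $g_j=G$ throughout $B$, we obtain $v\ge1+G>0$. Pass from the first choice to the second by unit increments of one $g_j$ at a time. Each increment raises $v$ by at most $D$, so at some stage $v\in[-D:0]$. Adjusting one $h_j$ with $j\in B$ then makes $v$ vanish. ∎

*Proof of Theorem 1.* Part (i) follows from Proposition 2, since $p>2s^2$. Part (ii) is Proposition 5 with $k=d$. ∎

**Remark.** The same construction shows that (2) is sharp up to a constant. Let $s$ be a multiple of $3$, and take $b=1$ and $k=s^2/9$. Give each of $k$ players its bits $z_{ji}$ and a sign $g_j$. Let $f=1$ exactly when $\sum_jg_jq(\ell_j)<0$. This polynomial has degree at most $2s-1$ in the bits. By Lemma 4, each player can give it either strict sign by changing only its own bits. Hence
$$
\min_x{\rm bs}_x(f)\ge s^2/9\ge\deg_\pm(f)^2/36.
$$

### 3.3 Worst-case errors above the threshold

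The quantity $s^2b$ also governs the size of the error once it is finite, however large the fixed value of $d$ is.

**Theorem 6.** Let $s\ge3$, $d\ge(2s^2+1)b$, and $n_1=\cdots=n_d=n$. There is a constant $c>0$ independent of $n$ such that
$$
c\,n^{s^2b/18}\le\mu^\star\le(2s^2+1)\,n^{(2s^2+1)b/2}.
$$

*Proof.* Put $d'=(2s^2+1)b$ and partition $\Omega$ into parallel $d'$-slices. A $b$-covering set $\mathcal O$ remains $b$-covering within each such slice $\Sigma$. For $v\in V_s$, Proposition 2 gives
$$
\|v_{|\Sigma}\|^2\le n^{d'}\max_\Sigma v^2\le n^{d'}(2s^2+1)^2\,\|v_{|\mathcal O\cap\Sigma}\|^2.
$$
Summing over $\Sigma$ proves the upper bound.

For the lower bound, apply Proposition 5 with $k=\lfloor s^2b/9\rfloor$. Since $\mu^\star\ge1$, we may assume that $n\ge2|A|$. Transfer $v$ to $\Omega$ through a surjection sending $n-|A|+1$ indices to $\circ$. Then $\|v\|^2\ge(n/2)^d$.

Let $\mathcal O$ consist of the zeros of $v$ and of the points with more than $k$ active players. A $b$-slice with at most $k-b$ fixed active players contains a point of the first kind, and any other $b$-slice contains a point of the second kind. So $\mathcal O$ is $b$-covering, while
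$$
\|v_{|\mathcal O}\|^2\le\big(\max v^2\big)\binom d{k+1}|A|^{k+1}n^{d-k-1}.
$$
Neither $A$ nor $\max v^2$ depends on $n$. Hence $\mu(\mathcal O)\ge c\,n^{(k+1)/2}$, and $k+1>s^2b/9$. ∎

## 4 Completion with Moderate Mode Sizes

The alphabet in Proposition 5 grows with $d$, whereas covering arrays typically have many factors and a fixed number of levels. The quadratic threshold persists in that regime.

**Theorem 7.** Some $b$-covering set violates (1) in each of the following situations.

(i) $d\le s^2b/C$ and all $n_j\ge\exp(Cs^2\ln s)$, where $C$ is an absolute constant.

(ii) $d\le s^{2-\delta}b/C_\delta$, all $n_j\ge s^{C_\delta}$, and $d$ is large enough in terms of $s$ and $\delta$. Here $\delta\in(0,1)$ is arbitrary and $C_\delta$ depends only on $\delta$.

The proof replaces the single tournament by many small elections. It occupies the next two subsections.

### 4.1 Elections of low order

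An *election* among $k$ players is a map $w:A^k\to[0:k]$ such that each player $j$ can force $w=j$ by its choice of letter, whatever the other letters are. The value $0$ means that nobody wins. A *lottery* of order $r$ for $w$ consists of rational-valued functions $\pi_0,\dots,\pi_k\ge0$ on $A^k$, each of order at most $r$, such that
$$
\sum_{j=0}^k\pi_j(x)=1\quad\text{and}\quad\pi_{w(x)}(x)\ge\frac34\qquad\text{for all }x\in A^k.
$$
The second part of the next lemma nests elections in a tree, an arrangement familiar from mutual exclusion (Peterson and Fischer, 1977).

**Lemma 8.** Let $k\ge1$.

(a) There is an election with $|A|=2^k$ and a lottery of order at most $9\sqrt k$, whose values have a common denominator $e^{O(k)}$.

(b) For each $\alpha>0$, there is $k_0=k_0(\alpha)$ and an election with $|A|\le(2k)^{k_0}$ having a lottery of order at most $(k_0k)^{1/2+\alpha}$.

*Proof.* (a) Play the tournament of Subsection 3.2, and let the winner be the undefeated player, if there is one. Take $q$ from Lemma 3 with $M=\lceil4\sqrt k\rceil$, so that $H\le1/16$. Among the defeated players, the $i$th smallest number of losses is at least $\max\{1,(i-1)/2\}\ge i/3$. Therefore
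$$
\sum_{j\text{ defeated}}q(\ell_j)\le9H^2\cdot\frac{\pi^2}6<\frac1{16}.
$$
Set $\pi_j=\frac{15}{16}q(\ell_j)$ for $j\ge1$ and $\pi_0=1-\sum_{j\ge1}\pi_j$. These functions are nonnegative, and they even satisfy $\pi_{w(x)}(x)\ge15/16$. Their order is at most $2M-1\le9\sqrt k$, and $16M^4k^{2M-2}$ is a common denominator.

(b) Suppose that an inner election among $k'$ players has a lottery of order $r'\ge1$. Form $k_0$ groups of $k'$ players. Each player holds an inner letter, together with an outer letter for the election (a) among $k_0$ players. Each group enters the outer election with the outer letter of its inner winner, or with a default letter if it has none. The overall winner is the inner winner of the winning group, if both exist. Any player can win, by first winning its group and then choosing its outer letter. So this is an election among $k_0k'$ players.

To define its lottery, put $t=\lceil8\ln(8k_0)\rceil$. In each group $i$, draw $t$ independent outcomes of the inner lottery. Let $W_i$ be the majority outcome, or $0$ if there is none, and let $a_i$ be the corresponding outer letter. Then run the outer lottery $\pi$ on $(a_1,\dots,a_{k_0})$. By Hoeffding's inequality, each $W_i$ is incorrect with probability at most $e^{-t/8}\le1/(8k_0)$. The overall outcome is thus incorrect with probability at most $1/8+1/16<1/4$.

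The probability that player $l$ of group $i$ is drawn is the rational number
$$
\mathbb E\big[\mathbf 1_{\{W_i=l\}}\,\pi_i(a_1,\dots,a_{k_0})\big].
$$
For any function $f$, the expectation $\mathbb E f(W_i,a_i)$ has order at most $tr'+1$ in the players' letters. Moreover, $\pi_i$ is a linear combination of products of at most $9\sqrt{k_0}$ univariate functions, and the groups draw independently. The new lottery therefore has order at most
$$
(9\sqrt{k_0}+1)(tr'+1)\le20\,t\sqrt{k_0}\;r'\le k_0^{1/2+\alpha}\,r',
$$
provided $k_0$ is large enough.

Start from the trivial election with one player and iterate $\lceil\log_{k_0}k\rceil$ times. Each step multiplies the alphabet size by $2^{k_0}$. Finally, fix the letters of any surplus players and count their wins as the outcome $0$. ∎

### 4.2 From elections to tensors

We now seat each mode on $L$ committees, so that any $b$ modes can win many committee elections. The seating is a disperser in the sense of Sipser (1988), obtained by the usual probabilistic argument.

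**Proposition 9.** Let $k=\lceil d/b\rceil$. Suppose that an election among $k$ players over $A$ has a lottery of order $r$ with common denominator $D$. For every integer $L\ge1$, there is a nonzero $d$-way tensor with a zero on every $b$-slice and with
$$
\text{order at most }33\,k^{1/L}(r+1),\qquad\text{mode sizes }\big((k+1)|A|\big)^L\big(\lceil D/b\rceil+1\big).
$$

*Proof.* Put $\gamma=k^{-1/L}/12$. Split $[1:d]$ into $b$ parts of size at most $k$, and apply $L$ independent uniformly random permutations to this partition. Call the resulting $Lb$ parts committees. We claim that, with positive probability, every set $B$ of size $b$ meets more than $\gamma Lb$ committees.

Indeed, fix $B$ and select $c_l$ committees from the $l$th partition, with $\sum_lc_l\le\gamma Lb$. The probability that the selected committees cover $B$ in each partition is at most
$$
\prod_{l=1}^L\Big(\frac{c_lk}{d}\Big)^b\le\prod_{l=1}^L\Big(\frac{2c_l}{b}\Big)^b\le(2\gamma)^{Lb}.
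$$
There are at most $2^{Lb}$ selections and at most $(ek)^b$ sets $B$. The total failure probability is thus at most $(e/3^L)^b<1$. We fix committees with the claimed property.

For each of its $L$ committees $Q$, player $j$ holds a letter of $A$ and a vote $g_j^Q\in[0:k]$. It also holds one correction $h_j\in[0:\lceil D/b\rceil]$. Each committee runs its own copy $\pi^Q$ of the lottery, with fixed letters in any vacant seats. Define
$$
F=D\sum_Q\sum_{j\in Q}\pi_j^Q\,g_j^Q+\sum_{j=1}^dh_j.
$$
This function has order at most $r+1$. Its values are integers between $0$ and $R:=2LbDk$.

Consider a slice with free set $B$. In each committee meeting $B$, choose the letters so that some member of $B$ wins. Start with all votes and corrections of $B$ equal to zero, and raise the winners' votes to $k$, one unit at a time. Each step raises $F$ by at most $D$, and the total increase is at least $\frac34\gamma LbDk$. At every stage, the corrections of $B$ can add any integer in $[0:D]$. Consequently, $F$ takes at least
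$$
E:=\big\lfloor\tfrac34\gamma LbDk\big\rfloor+2
$$
consecutive integer values on the slice. One of them is a multiple of $E$ and another is not. Therefore
$$
v=\prod_{i=0}^{\lfloor R/E\rfloor}(F-iE)
$$
is nonzero and has a zero on every $b$-slice. The number of factors is at most $8/(3\gamma)+1\le33k^{1/L}$. ∎

*Proof of Theorem 7.* Note that $k=\lceil d/b\rceil\le2d/b$.

For (i), combine Proposition 9 with Lemma 8(a) and $L=\lceil\log_2(2k)\rceil$. The order is at most $660\sqrt k$, which does not exceed $s$ if $C$ is large. The mode sizes are $\exp(O(k\ln(2k)))$.

For (ii), use Lemma 8(b) with $\alpha=\delta/8$, and take $L=\lceil8/\delta\rceil$. The order is $O_\delta(k^{1/2+\delta/4})$. Since $(2-\delta)(1/2+\delta/4)\le1$, it does not exceed $s$ if $C_\delta$ is large. Because $k\le s^2$, the denominator $D$ is bounded in terms of $s$ and $\delta$. For large $d$, we thus have $b\ge d/k\ge D$. The mode sizes are then at most $2\big((k+1)(2k)^{k_0}\big)^L=s^{O_\delta(1)}$. ∎

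### 4.3 A second threshold for fibers

Some growth of the mode sizes with $s$ is unavoidable in Theorem 7(i). To see this, take $b=1$ and $n_1=\cdots=n_d=n$. Each Latin hypercube $\{x_1+\cdots+x_d\equiv a \bmod n\}$ meets every fiber, and testing with a constant tensor shows that $\mu^\star\ge\sqrt n$. The next result tells when this is the right order of magnitude. Its first part is a standard eigenvalue argument, whose binary case is close to a lemma of Alon et al. (1988).

**Theorem 10.** Let $b=1$ and $n_1=\cdots=n_d=n$.

(i) If $d>ns$, then
$$
\mu^\star\le\frac{\sqrt{nd}}{\sqrt{d-s}-\sqrt{(n-1)s}}.
$$
In particular, $\mu^\star\le3\sqrt n$ when $d\ge4ns$.

(ii) If $d\le2s$, then $\mu^\star=\infty$. If $d\le ns/C$ with $C=4e^8$, then
$$
\mu^\star\ge\sqrt n\,\Big(\frac{ns}{Cd}\Big)^{s/2}.
$$

*Proof.* (i) Let $v\in V_s$ have norm one, with ANOVA components $v_S$. Let $P_{-j}$ average out the $j$th index. Since
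$$
\sum_j\|v-P_{-j}v\|^2=\sum_S|S|\,\|v_S\|^2\le s,
$$
some $j$ satisfies $\|v-P_{-j}v\|^2\le s/d$. Retain one observed entry on each fiber in direction $j$. On such a fiber, $P_{-j}v$ is constant and $v-P_{-j}v$ has zero sum. An entry of a zero-sum vector in $\mathbb R^n$ has modulus at most $\sqrt{1-1/n}$ times its norm. Hence
$$
\|v_{|\mathcal O}\|\ge\frac{\|P_{-j}v\|}{\sqrt n}-\sqrt{\frac{n-1}n}\,\|v-P_{-j}v\|\ge\frac{\sqrt{d-s}-\sqrt{(n-1)s}}{\sqrt{nd}}.
$$
For $d\ge4ns$, the right-hand side is at least $(\sqrt{7/8}-1/2)/\sqrt n>1/(3\sqrt n)$.

(ii) Let $W(x)$ count the indices equal to $1$, and let $v=P(W)$ with $P(w)=\prod_{l=1}^s(w-2l+1)$. On a fiber, $W$ takes two consecutive values. So each fiber either contains a zero of $v$ or lies in $\{W\ge2s\}$. The second case cannot occur if $d\le2s$, which proves the first assertion.

Now assume that $d>2s$. Let $\mathcal O$ consist of the zeros of $v$ and of the points of $\{W\ge2s\}$ lying in one of the $n$ Latin hypercubes above. This set meets every fiber. For a suitable choice of the hypercube,
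$$
\|v_{|\mathcal O}\|^2\le\frac1n\sum_{w\ge2s}m_w,\qquad m_w:=P(w)^2\binom dw(n-1)^{d-w}.
$$
Let $w_0$ be the even member of $\{s-1,s\}$. Then $|P(w_0)|\ge(s-1)!$, whereas $|P(w)|\le w^s\le(s-1)!\,e^{2w}$ for $w\ge2s$. From $w_0$ onward, successive ratios of the numbers $\binom dw(n-1)^{d-w}$ are at most $2d/(ns)$. With $\rho=Cd/(ns)\le1$, it follows for $w\ge2s$ that
$$
m_w\le e^{4w}\Big(\frac{2d}{ns}\Big)^{w-s}m_{w_0}\le\Big(\frac\rho2\Big)^{w-s}\|v\|^2.
$$
Summing over $w\ge2s$ gives $\|v_{|\mathcal O}\|^2\le\rho^s\|v\|^2/n$, as required. ∎

For large mode sizes, observing every fiber thus leads to three regimes. Completion can be impossible when $d\lesssim s^2$. It is always possible, but can be far less accurate than from a Latin hypercube, when $s^2\ll d\ll ns$. It is always within a constant factor of the Latin hypercube benchmark when $d\gtrsim ns$.

We have not determined the best constant in Theorem 1, nor the smallest mode sizes at which the quadratic threshold sets in.
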